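\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\def\RR{{\mathbb{R}}}
\def\CC{{\mathbb{C}}}
\def\QQ{{\mathbb{Q}}}
\def\ZZ{{\mathbb{Z}}}
\def\FF{{\mathbb{F}}}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Question}[Thm]{Question}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}

\title{Local certificates in Euclidean buildings\\ and\\
exact optimization on entanglement polytopes\\
of tree tensor networks of bounded dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact computation on the entanglement polytope of a rational tensor
that is given by a tree tensor network, such as a matrix product state.
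The physical and bond dimensions are bounded by a constant,
while the number of parties is arbitrary.
We prove that membership in this polytope belongs to NP $\cap$ co-AM.
We also prove that membership and linear optimization can be solved exactly
in randomized quasi-polynomial time,
and in randomized polynomial time if all dimensions are at most two.
The tensor need not be generic, and the spectra are given in binary and may be degenerate.
The proofs take place in Euclidean buildings over a finite field.
They rest on a separation theorem that certifies the nonnegativity of a sum
of recession functions by a short list of flags.
As a further consequence, the null cone problem is in BPP
for products of arbitrarily many copies of $GL_1$ and $GL_2$
acting on sums of tensor spaces of bounded order twisted by arbitrary characters.
\end{abstract}

MSC-classifications: 90C25, 14L24, 68Q25, 51E24

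\section{Introduction}

The {\em entanglement polytope} $\Delta(v)$ of a nonzero tensor
$v\in\CC^{n_1}\otimes\cdots\otimes\CC^{n_d}$ records the spectra of the one-party marginals
that can be approached by applying invertible local maps to $v$~\cite{WDGC}.
Hirai~\cite{Hirai} proved that, for a symmetric convex function $S$,
\begin{equation}\label{eqn:duality}
\min_{p\in\Delta(v)}S(p)=\sup_{\xi}\ -\Phi_v^\infty(\xi)-S^*_-(\xi).
\end{equation}
Here $\xi$ ranges over a Euclidean building, whose points are tuples of weighted flags,
$\Phi_v^\infty$ is the recession function of the Kempf--Ness function,
and $S^*_-$ is the conjugate of $S$ evaluated at the negated weights.
He proposed to derive from (\ref{eqn:duality}) both algorithms and
a good characterization, and identified the bit complexity of the flags
as the issue to be settled for the latter.

Approximation is by now well understood.
Scaling algorithms~\cite{BFGOWW18,BFGOWW19} and the Hadamard mirror descent of
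Do\u{g}an, Sakabe, and Walter~\cite{DSW}, which discretizes Hirai's flow,
reach accuracy $\epsilon$ in time polynomial in $1/\epsilon$.
An exact decision, however, requires exponentially small $\epsilon$,
and the scalings may lie at exponential distance~\cite{FR}.
Exact results are known in more special situations.
Torus actions amount to linear programming.
The noncommutative rank is computable in polynomial time~\cite{GGOW,HamadaHirai,IQS},
as is semistability of acyclic quiver representations with unary weights~\cite{IOS}.
For generic tensors, membership is in NP $\cap$ co-NP~\cite{BCMW}.
For Brascamp--Lieb polytopes of rank two,
a good characterization~\cite{FSG} was followed by a polynomial-time algorithm~\cite{HIOS}.

We consider a multilinear setting that is large in the number of spaces
rather than in their dimensions.
A {\em $k$-local system} consists of vector spaces $V_1,\ldots,V_n$ of dimension at most $k$
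and rational tensors $v_1,\ldots,v_m$, each having at most $k$ factors taken from the $V_i$ and their duals.
The constant $k$ is fixed, and $n,m$ are arbitrary.
{\em Given rational weights $w_e\geq 0$ in binary, decide whether}
\begin{equation}\label{eqn:problem}
\inf_{g\in GL(V_1)\times\cdots\times GL(V_n)}\ \prod_{e=1}^m\|g\cdot v_e\|^{w_e}>0.
\end{equation}
Already for two-dimensional spaces arranged along a path,
every rational tuple of flags refuting (\ref{eqn:problem})
may need exponentially many bits (Example~\ref{ex:bits}).
This leads to the following questions:
\begin{itemize}
\item[1.] Do both answers nevertheless have short certificates?
\item[2.] Can the answer be computed exactly without exponential time?
\item[3.] Which entanglement polytopes does this cover?
\end{itemize}

We work in the building over a finite field, where flags are short.
The main structural result (Theorem~\ref{thm:separation}) says that
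(\ref{eqn:problem}) can always be certified by local inequalities,
using one flag for each space and one for each incidence of a space with a tensor.
From it and its proof we obtain the following, for every fixed $k$.
\begin{itemize}
\item The problem is in NP $\cap$ co-AM (Theorem~\ref{thm:NP}).
\item If $\dim V_i\leq 2$ for all $i$,
it is solvable in randomized polynomial time (Theorem~\ref{thm:rankone}).
\item If the system has bounded treewidth, it is solvable in randomized time $N^{O(\log N)}$,
where $N$ is the input length (Theorem~\ref{thm:treewidth}).
\end{itemize}
These statements carry over to the entanglement polytope of a rational tree tensor network
with physical and bond dimensions at most $k$ (Theorem~\ref{thm:entanglement}).
In particular, for such tensors the $G$-stable rank can be computed exactly,
and the quantum functionals to polynomially many digits,
in randomized quasi-polynomial time.
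We are not aware of an earlier subexponential algorithm for these tasks.
The exponents in all our bounds depend on $k$.
The corresponding questions for tensors of unbounded local dimension,
such as $n\times n\times n$ tensors, are not settled here.

Several ingredients come from earlier work.
Lemma~\ref{lem:kempf} is Kempf's rationality argument~\cite{Kempf}.
Optimization on buildings over finite fields was used for the noncommutative rank by
Hamada and Hirai~\cite{HamadaHirai},
and the passage to a random prime is in the spirit of Koiran~\cite{Koiran}.
Our certificates are dual solutions of the basic linear programming relaxation
of valued constraint satisfaction~\cite{KTZ}.
In our case that relaxation has exponentially many rows and columns.
What is new is that it has a sparse dual solution, and that the relevant flags can be learned.
The learning argument is modeled on the bound of decision tree depth
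by certificate complexity~\cite{BI},
and the lifted program in Section~\ref{subsec:treewidth} on that of~\cite{GTW}.

Section~\ref{sec:pre} collects facts on buildings and on computation modulo primes.
Section~\ref{sec:main} treats local systems.
Section~\ref{sec:app} gives the applications to entanglement polytopes and null cones.

\section{Preliminaries}\label{sec:pre}

Let $[n]:=\{1,\ldots,n\}$.
Throughout, $k$ is a constant, on which all polynomial bounds may depend,
and $N$ is the binary length of the input.
A randomized algorithm may err with probability at most $1/3$.
Randomized subroutines are repeated until their error probability is negligible.

\subsection{Euclidean building of filtrations}

Let $F$ be a field and $V=F^n$.
A basis $u_1,\ldots,u_n$ and a vector $\lambda\in\RR^n$ of {\em weights} define a {\em filtration}
\[
X:V\to\RR\cup\{-\infty\},\qquad X\Big(\sum_a c_au_a\Big):=\max\{\lambda_a\mid c_a\neq0\}.
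\]
We say that the basis {\em splits} $X$.
It is {\em sorted} if $\lambda_1\leq\cdots\leq\lambda_n$,
and its {\em flag} consists of the subspaces $U_a:=\langle u_1,\ldots,u_a\rangle$.
The nonzero subspaces $\{u\mid X(u)\leq t\}$ are the {\em level subspaces} of $X$.
The filtrations form the building ${\cal B}(V)$.
Those split by a fixed basis form an {\em apartment}, which we identify with $\RR^n$.

We use the following standard facts.
Any two filtrations lie in a common apartment.
The restriction of a filtration to a subspace is a filtration.
Filtrations induce filtrations on duals, by negating the weights,
and on tensor products, by adding them.
These do not depend on the splitting bases.

For spaces $V_1,\ldots,V_n$ over $F$, let ${\cal B}_F:=\prod_i{\cal B}(V_i)$.
A {\em frame} is a choice of an ordered basis in each space under consideration.
Let $v\neq 0$ lie in a tensor product of spaces $V_i$ and $V_i^*$, and define
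\[
\varphi_v(X):=\mbox{the value at $v$ of the filtration induced by $X$}\qquad(X\in{\cal B}_F).
\]
On an apartment, $\varphi_v$ is a maximum of linear forms in the weights,
one for each element of the support of $v$ in the frame.
Hence it is convex and positively homogeneous there.
Over $\CC$, it is the recession function of the Kempf--Ness function of $v$~\cite{Hirai}.
If $v$ is a linear map $A:V\to V'$, then $\varphi_A=\max_{u\neq0}\,(X'(Au)-X(u))$.

Put $\tr X:=\sum_a\lambda_a$.
For a nonzero subspace $W$ of $V$, let $[W]$ be its Pl\"ucker vector,
viewed as an antisymmetric tensor. In a sorted splitting basis,
\begin{equation}\label{eqn:tau}
\tau_W(X):=\varphi_{[W]}(X)=\tr (X|_W)
=\sum_a\lambda_a\big(\dim (W\cap U_a)-\dim (W\cap U_{a-1})\big).
\end{equation}
If $X,Z$ have weights $\lambda,\lambda'$ in a common splitting basis that is sorted for $X$, let
\begin{equation}\label{eqn:inner}
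\langle X,Z\rangle:=\sum_a\lambda_a\lambda'_a
=\lambda_n\tr Z-\sum_{a<n}(\lambda_{a+1}-\lambda_a)\,\tau_{U_a}(Z).
\end{equation}
Only level subspaces of $X$ occur on the right with a nonzero coefficient,
so this is well defined.
Let $\|X\|^2:=\langle X,X\rangle$ and $d(X,Z)^2:=\|X\|^2+\|Z\|^2-2\langle X,Z\rangle$.
On ${\cal B}_F$, these quantities are summed over the factors.

A {\em weight function over $F$} is a nonnegative linear combination of functions $\varphi_v$
with $v$ defined over $F$.
It extends to ${\cal B}_{\bar F}\supseteq{\cal B}_F$, where $\bar F$ is the algebraic closure.
The functions $\pm\tr$ come from $[V]$ and $[V^*]$.
By (\ref{eqn:inner}), $-\langle X,\cdot\rangle$ is thus a weight function for every $X\in{\cal B}_F$.

\begin{Lem}[cf.~\cite{Kempf}]\label{lem:kempf}
Let $F$ be perfect, $h$ a weight function over $F$, and $c>0$.
Then $h+\frac c2\|\cdot\|^2$ has a unique minimizer $Y$ on ${\cal B}_{\bar F}$.
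It belongs to ${\cal B}_F$ and satisfies
\[
h(Z)+c\langle Y,Z\rangle\geq0\qquad(Z\in{\cal B}_{\bar F}).
\]
In particular, $h\geq 0$ on ${\cal B}_F$ if and only if $h\geq0$ on ${\cal B}_{\bar F}$.
\end{Lem}
\begin{proof}
There are finitely many possible supports.
So only finitely many functions of the weights occur as restrictions to apartments,
and the minimum is attained.
Two minimizers lie in a common apartment, on which the function is strictly convex.
Hence $Y$ is unique.
Its level subspaces are then Galois-stable, and so defined over $F$.
In an apartment containing $Y$ and $Z$, we have $h(Y+tZ)\leq h(Y)+th(Z)$ for $t>0$.
Comparing $Y+tZ$ with $Y$ and letting $t\to0$ gives the inequality.
If $h$ takes a negative value on ${\cal B}_{\bar F}$, then the minimum is negative, and so $h(Y)<0$.
\end{proof}

\subsection{Local systems}

\begin{Def}
A {\em $k$-local system} over $F$ consists of spaces $V_i=F^{n_i}$ with $1\leq n_i\leq k$ $(i\in[n])$
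and nonzero tensors $v_e$ $(e\in[m])$.
Each $v_e$ lies in a tensor product of at most $k$ spaces $V_i$, $V_i^*$, with repetitions allowed.
Let $S_e\subseteq[n]$ be the set of indices that occur in this product.
The {\em treewidth} of the system is that of the hypergraph $([n],\{S_e\})$.
\end{Def}

Write $\varphi_e:=\varphi_{v_e}$, and let
\[
f_w:=\sum_e w_e\varphi_e,\qquad
C_F:=\{w\in\RR^m_{\geq0}\mid f_w\geq0\mbox{ on }{\cal B}_F\}.
\]
For a system over $\QQ$ and rational $w\geq0$,
condition (\ref{eqn:problem}) over $\CC$ is equivalent to $w\in C_\QQ$.
To see this, scale $w$ to be integral and apply the Hilbert--Mumford criterion to
$\bigotimes_ev_e^{\otimes w_e}$.
The same supports occur over $\CC$ and over $\bar\QQ$,
and Lemma~\ref{lem:kempf} passes from $\bar\QQ$ to $\QQ$.
We study the following more flexible problem.
\begin{description}
\item[Feasibility problem:] Given a $k$-local system over $\QQ$ and a polyhedron $P\subseteq\RR^m$
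described by rational inequalities, decide whether $P\cap C_\QQ\neq\emptyset$.
\end{description}

Subdivide the space of weights by all linear hyperplanes with integer coefficients in $[-2k,2k]$.
The resulting cones are pointed, and in every frame all $\varphi_e$ and $\tau_W$ are linear on them.
We call the primitive integer generators of their extreme rays {\em test vectors}.
By Cramer's rule, they have norm at most some $\Gamma=2^{\poly(N)}$.
If only a bounded number of spaces is involved, they are bounded by a constant. Hence:
\begin{equation}\label{eqn:test}
\begin{array}{l}
\mbox{$C_F$ is defined by $w\geq0$ and the inequalities $f_w(X)\geq0$}\\
\mbox{for the $X\in{\cal B}_F$ with integer weights and $\|X\|\leq\Gamma$.}
\end{array}
\end{equation}
Thus $C_F$ is a polyhedral cone defined by inequalities of polynomial bit length.
In contrast to the weights, the flags of $X$ cannot be kept short over $\QQ$.

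\begin{Ex}\label{ex:bits}
Let $V_0=\cdots=V_r=\QQ^2$ and $z_j:=(1,2^{2^j})\in V_j$.
Let $v_0:=z_0$, and for $j\in[r]$ let $v_j:V_{j-1}\otimes V_{j-1}\to V_j$
be the coordinatewise product. Consider
\[
f(X):=\sum_{j=0}^r2^{-j}\varphi_j(X)+\sum_{j=0}^rc_j\tr X_j,
\]
where the $c_j$ are chosen so that $f$ is invariant under adding a constant to any $X_j$.
This is the function $f_w$ of a $3$-local system on a path.
Normalize $\tr X_j=0$, and put $s_j:=-X_j(z_j)$.
Then $\varphi_0=-s_0$.
Since $v_j(z_{j-1}\otimes z_{j-1})=z_j$, we have $\varphi_j\geq2s_{j-1}-s_j$.
Summing these gives $f(X)\geq-2^{-r}s_r$.
So $f(X)<0$ forces $\langle z_r\rangle$ to be a level subspace of $X_r$,
and this line takes more than $2^r$ bits to write down.
Negative values do occur.
If each $X_j$ has weight $-1$ on $\langle z_j\rangle$ and $1$ elsewhere,
then $\varphi_0=-1$ and $\varphi_j=1$ for $j\geq 1$, so that $f(X)=-2^{-r}$.
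\end{Ex}

\subsection{Computation modulo a prime}

Scale each $v_e$ to have coprime integer entries.
The system can then be reduced modulo any prime $q$.
We write $C_q$ for the cone of the reduced system over $\FF_q$.

\begin{Lem}\label{lem:prime}
We have $C_q\subseteq C_\QQ$ for every prime $q$,
with equality for all but $2^{\poly(N)}$ primes.
\end{Lem}
\begin{proof}
Every rational complete flag is the flag of a basis of the integer lattice.
Reducing such a frame modulo $q$ can only shrink the supports,
and so does not increase any $\varphi_e$. This proves the inclusion.

For the converse, we use the arithmetic Nullstellensatz~\cite{KPS}:
if $s$ integer polynomials in $r$ variables, of degree at most $\delta$ (where $\delta\geq2$)
and with $h$-bit coefficients, have no common zero over $\bar\QQ$,
then their ideal over $\ZZ$ contains a nonzero integer with $\delta^{O(r)}(h+\log s)$ bits.
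There are $2^{\poly(N)}$ possible tuples $(\Omega_e)$ of supports.
The existence of a frame in which each $v_e$ is supported in $\Omega_e$
is expressed by such a system, whose unknowns are the basis matrices and their inverses.
Exclude the prime divisors of the integers obtained from the unsolvable systems.
For any other $q$ and any $X$ over $\FF_q$,
there is $X'$ over $\bar\QQ$ with $\varphi_e(X')\leq\varphi_e(X)$ for all $e$.
Now apply Lemma~\ref{lem:kempf}.
\end{proof}

Consequently, a random prime of suitable polynomial length satisfies $C_q=C_\QQ$
with high probability. Our algorithms begin by choosing one.

The {\em zero pattern} of a list of polynomials at a point is the set of those that vanish there.

\begin{Lem}\label{lem:pattern}
Let a list of $s$ polynomials over $\FF_q$ be given, with bounded degree and a bounded number of variables.
In time $\poly(s,\log q)$, one can
\begin{itemize}
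\item[(1)] deterministically list the zero patterns that occur over $\bar\FF_q$, and
\item[(2)] by a randomized algorithm, find one $\FF_q$-point for each zero pattern that occurs over $\FF_q$.
\end{itemize}
\end{Lem}
\begin{proof}
The polynomials lie in a vector space of constant dimension $D$.
A zero pattern consists of all members of the list in the span of some at most $D$ members.
So there are polynomially many candidates.
For each candidate, set its members to zero, and require the product of the others
to be the inverse of a new variable.
This system has degree $O(s)$ in a bounded number of variables.
By the effective Nullstellensatz~\cite{Kollar},
its solvability over $\bar\FF_q$ is decided by a linear system of polynomial size.
For a bounded number of variables, the randomized algorithm of Huang and Wong~\cite{HW}
decides solvability over $\FF_q$ and finds a solution,
in time polynomial in the degree, the number of equations, and $\log q$.
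\end{proof}

We apply this lemma to a variable frame of a bounded number of spaces.
Up to powers of determinants, the coordinates of a tensor in this frame are polynomials of bounded degree.
We always add the determinants to the list and discard the patterns in which one of them vanishes.

\section{Local certificates and exact algorithms}\label{sec:main}

\subsection{Separation theorem}

In this section, we work with a $k$-local system over $\FF_q$.
Fix $w\geq0$, and let $f:=f_w$.
We allow the tensors to be grouped.
Suppose that each $e$ is assigned to an element $b(e)$ of a finite set $I$,
and that sets $S_b\subseteq[n]$ $(b\in I)$ satisfy $S_e\subseteq S_{b(e)}$. Put
\[
f_b:=\sum_{e:\,b(e)=b}w_e\varphi_e,\qquad I(i):=\{b\in I\mid i\in S_b\}.
\]
The {\em trivial grouping} is $I=[m]$.

Give each group its own copy $Y^b=(Y^b_i)_{i\in S_b}$ of its variables.
For $M>0$, define
\[
E(X,Y):=\sum_{b\in I}\Big(f_b(Y^b)+\frac M2\sum_{i\in S_b}d(X_i,Y_i^b)^2\Big)+\frac12\|X\|^2.
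\]
Every $f_b$ is $L$-Lipschitz on apartments, where $L:=k\sum_ew_e$.
Since $-Lt+Mt^2/2\geq-L^2/(2M)$, we have
\begin{equation}\label{eqn:E}
E(X,Y)\geq f(X)+\frac12\|X\|^2-\frac{|I|L^2}{2M}.
\end{equation}
Suppose that $Y$ minimizes $E(X,\cdot)$ over $\FF_q$, and put
\begin{equation}\label{eqn:psi}
\psi_{b,i}:=M\langle X_i,\cdot\rangle-M\langle Y_i^b,\cdot\rangle.
\end{equation}
Lemma~\ref{lem:kempf}, with $h=f_b-M\sum_{i\in S_b}\langle X_i,\cdot\rangle$ and $c=M$, gives
\begin{equation}\label{eqn:local}
f_b(Z)\geq\sum_{i\in S_b}\psi_{b,i}(Z_i)\qquad(b\in I,\ Z\in{\cal B}_{\bar\FF_q}).
\end{equation}

\begin{Thm}[Separation theorem]\label{thm:separation}
We have $w\in C_q$ if and only if there are sets ${\cal W}_i$
of at most $k(|I(i)|+1)$ subspaces of $\FF_q^{n_i}$,
and real linear combinations $\psi_{b,i}$ of the functions $\tau_W$ $(W\in{\cal W}_i)$,
that satisfy (\ref{eqn:local}) and
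\begin{equation}\label{eqn:node}
\sum_{b\in I(i)}\psi_{b,i}(Z_i)\geq0\qquad(i\in[n],\ Z\in{\cal B}_{\bar\FF_q}).
\end{equation}
\end{Thm}
\begin{proof}
Adding up the inequalities proves the if part.

Suppose that $f\geq0$.
Over $\FF_q$, the domain of $E$ is a finite union of closed cones of sorted weights,
on each of which $E$ is continuous and coercive.
Let $(X,Y)$ be a minimizer, and define $\psi_{b,i}$ by (\ref{eqn:psi}).
Then (\ref{eqn:local}) holds.
Since $E(X,Y)\leq E(0,0)=0$, inequality (\ref{eqn:E}) gives
$\|X\|\leq\epsilon_M:=L\sqrt{|I|/M}$.
Apply Lemma~\ref{lem:kempf} to the variable $X_i$,
with $h=-M\sum_{b\in I(i)}\langle Y^b_i,\cdot\rangle$ and $c=M|I(i)|+1$. We obtain
\begin{equation}\label{eqn:approx}
\sum_{b\in I(i)}\psi_{b,i}(Z_i)\geq-\langle X_i,Z_i\rangle\geq-\epsilon_M\|Z_i\|.
\end{equation}
Let ${\cal W}_i$ consist of the level subspaces of $X_i$ and of the $Y_i^b$.
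By (\ref{eqn:inner}), the $\psi_{b,i}$ have the required form.

It remains to remove the error.
As $\FF_q$ is finite, one tuple $({\cal W}_i)$ occurs for arbitrarily large $M$. Fix it,
and regard the coefficients of the $\psi_{b,i}$ as unknowns.
The tensors $v_e$ and $[W]$ have finitely many possible supports,
and in each frame it suffices to check the test vectors.
So (\ref{eqn:local}) and (\ref{eqn:node}) amount to a finite system of linear inequalities.
By (\ref{eqn:approx}), it becomes solvable after an arbitrarily small relaxation of its constant terms.
By Farkas' lemma, it is solvable.
\end{proof}

\begin{Thm}\label{thm:NP}
For fixed $k$, the feasibility problem for $k$-local systems is in {\rm NP $\cap$ co-AM}.
\end{Thm}
\begin{proof}
If $P\cap C_\QQ\neq\emptyset$, then by (\ref{eqn:test}) it contains a point $w$ of polynomial bit length.
By Lemma~\ref{lem:prime}, $w\in C_q$ for a prime $q$ of polynomial length.
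The certificate consists of $w$, $q$, and the data of Theorem~\ref{thm:separation}
for the trivial grouping.
Each inequality in (\ref{eqn:local}) and (\ref{eqn:node}) involves at most $k$ spaces,
so its test vectors are bounded by a constant.
The linear system in the above proof thus has polynomially many unknowns,
bounded integer coefficients, and constant terms that are bounded integer multiples of the $w_e$.
Hence it has a solution of polynomial bit length.
To verify an inequality, list by Lemma~\ref{lem:pattern}(1) the simultaneous supports
of the tensors $v_e$ and $[W]$ occurring in it, and check the test vectors for each.
The certificate is sound because $C_q\subseteq C_\QQ$.

To prove $P\cap C_\QQ=\emptyset$, Arthur sends a random prime $q$.
Merlin replies with at most $m+1$ points $X$ over $\FF_q$ as in (\ref{eqn:test}).
Arthur checks that no $w\in P\cap\RR_{\geq0}^m$ satisfies all the inequalities $f_w(X)\geq0$.
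By Helly's theorem, such a reply exists if and only if $P\cap C_q=\emptyset$.
Lemma~\ref{lem:prime} completes the proof.
\end{proof}

In particular, the problem is not NP-hard unless the polynomial hierarchy collapses~\cite{BHZ}.

\subsection{Spaces of dimension at most two}

\begin{Thm}\label{thm:rankone}
For fixed $k$, the feasibility problem for $k$-local systems with all $n_i\leq2$
is solvable in randomized polynomial time.
A point of $P\cap C_\QQ$ is found if one exists.
\end{Thm}

We use the trivial grouping.
A filtration of $\FF_q^2$ is a triple $(c,t,\ell)$, where $t\geq0$ and $\ell$ is a line.
It has value $c-t$ on $\ell\setminus\{0\}$ and $c+t$ outside $\ell$,
and the line is irrelevant if $t=0$. We have
\[
\langle(c,t,\ell),(c',t',\ell')\rangle=2(cc'\pm tt'),
\]
with the plus sign exactly when $\ell=\ell'$.
So the building is the product of $\RR$ and a star with $q+1$ rays.
A space of dimension one has only the coordinate $c$, with inner product $cc'$.
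We write the formulas for $n_i=2$; for $n_i=1$, drop the lines and the factor $2$.

For a finite family $Z^r=(c^r,t^r,\ell^r)$, define its {\em mass vector} $s$ and {\em excess} $\delta_s$ by
\[
s(\ell):=\sum_{r:\,\ell^r=\ell}t^r,\qquad\delta_s(\ell):=2s(\ell)-\|s\|_1.
\]
Then $\delta_s(\ell)+\delta_s(\ell')\leq0$ for $\ell\neq\ell'$.
Hence at most one line has positive excess, and we call it the {\em majority line}. Also,
\begin{equation}\label{eqn:excess}
\sum_r\langle Z^r,(c,t,\ell)\rangle=2\Big(c\sum_rc^r+t\,\delta_s(\ell)\Big).
\end{equation}
Define the {\em sum} of the family to be $(\sum_rc^r,\delta_s(\ell),\ell)$ if there is a majority line $\ell$,
and the constant filtration $\sum_rc^r$ otherwise.
On a product of buildings, sums are taken componentwise.
By (\ref{eqn:excess}), the sum is the barycenter of the family multiplied by the number of its members.
Jensen's inequality in Hadamard spaces~\cite[Theorem 6.2]{Sturm} says that a continuous convex function
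is at most its mean value at the barycenter. By homogeneity,
\begin{equation}\label{eqn:jensen}
f_e(\mbox{sum of the }Z^r)\leq\sum_rf_e(Z^r).
\end{equation}

Let $Z=(c,t,\ell)$ and $Z'=(c',t',\ell')$ be the sums of two families with mass vectors $s,s'$. Then
\begin{equation}\label{eqn:l1}
d(Z,Z')^2\leq2\big((c-c')^2+\|s-s'\|_1^2\big),
\end{equation}
with equality if each of $s,s'$ is supported on at most one line.
Indeed, we may assume $t>0$.
If $t'>0$ and $\ell=\ell'$, the distance in the star is $|\delta_s(\ell)-\delta_{s'}(\ell)|$.
Otherwise it is $t+t'\leq\delta_s(\ell)-\delta_{s'}(\ell)$.
In both cases it is at most $\|s-s'\|_1$.

Given sets $A_i$ of lines, let ${\cal B}_A$ be the set of $X\in{\cal B}_{\FF_q}$
such that each $X_i$ has $t=0$ or has its line in $A_i$.

\begin{Lem}\label{lem:QP}
For rational $w$ and $M$, a minimizer of $E(X,Y)$ over $X\in{\cal B}_A$ and all $Y$ over $\FF_q$
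can be computed in randomized time polynomial in $N$, $\log q$, $\sum_i|A_i|$, and the lengths of $w,M$.
\end{Lem}
\begin{proof}
For each $e$, classify the frames of $(V_i)_{i\in S_e}$ by the support of $v_e$
and by which line of $A_i$, if any, contains the first basis vector of $V_i$.
By Lemma~\ref{lem:pattern}(2), compute a set $R_e$ of frames that meets every class.
Replacing a sorted frame of $Y^e$ by one in the same class does not change $E(X,Y)$ for $X\in{\cal B}_A$.

Consider the following convex program.
Its variables are $c_i\in\RR$ and $s_i\in\RR_{\geq0}^{A_i}$ for each $i$,
and sorted weights for each $r\in R_e$, defining a tuple $Z^{e,r}$ of filtrations.
Let $c_{e,i}$ be the total $c$-coordinate, and $s_{e,i}$ the mass vector, of the family $(Z_i^{e,r})_{r\in R_e}$.
These are linear in the variables. The objective is
\[
\sum_e\Big(\sum_{r\in R_e}f_e(Z^{e,r})
+M\sum_{i\in S_e}\big((c_i-c_{e,i})^2+\|s_i-s_{e,i}\|_1^2\big)\Big)
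+\sum_i\big(c_i^2+\|s_i\|_1^2\big).
\]
With auxiliary variables for the piecewise linear terms, this is a convex quadratic program.
It can be solved exactly in polynomial time~\cite{KTK}.
Every $(X,Y)$ with $X\in{\cal B}_A$ gives a solution of value $E(X,Y)$.
Conversely, from any solution form $X_i$ and $Y^e$ by taking sums.
Then $X\in{\cal B}_A$, and by (\ref{eqn:jensen}) and (\ref{eqn:l1}),
$E(X,Y)$ is at most the value of the solution.
\end{proof}

\begin{Lem}\label{lem:majority}
Let $(X,Y)$ be a minimizer as in Lemma~\ref{lem:QP}, define $\psi_{e,i}$ by (\ref{eqn:psi}), and put
$h_i:=\langle X_i,\cdot\rangle+\sum_{e\in I(i)}\psi_{e,i}$.
If $h_i(c',t',\ell')<0$, then $\ell'$ is the majority line of $(Y_i^e)_{e\in I(i)}$, and $\ell'\notin A_i$.
\end{Lem}
\begin{proof}
Let $\delta$ be the excess of this family, $D:=M|I(i)|+1$, and $X_i=(c,t,\ell)$.
Up to a constant, $E$ depends on $X_i$ through
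$\frac D2\|X_i\|^2-M\sum_e\langle Y_i^e,X_i\rangle$.
By (\ref{eqn:excess}), optimality in $c$ cancels the terms of $h_i$ containing $c'$, and so
\[
h_i(c',t',\ell')=2t'\big(\pm Dt-M\delta(\ell')\big),
\]
with the plus sign when $\ell'=\ell$.
Suppose that $A_i$ contains a majority line.
By optimality this line is $\ell$, and $Dt=M\delta(\ell)$.
Then $h_i\geq0$, because $\delta(\ell)+\delta(\ell')\leq0$ for $\ell'\neq\ell$.
If $A_i$ contains no majority line, then $t=0$, and $h_i(c',t',\ell')<0$ implies $\delta(\ell')>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rankone}]
By (\ref{eqn:test}), Lemma~\ref{lem:prime}, and the ellipsoid method~\cite[Theorem 6.4.1]{GLS},
it suffices to solve the separation problem for $C_q$.
Let $w\geq0$ be given and scaled to be integral.
Choose an integer $M>mL^2\Gamma^2$ of polynomial length, and start with $A_i=\emptyset$.
Repeat the following $n+1$ times.
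\begin{quote}
Compute $(X,Y)$ by Lemma~\ref{lem:QP}.
If $f(X)<0$, return the violated inequality given by $X$.
Otherwise add to each $A_i$ the majority line of $(Y_i^e)_{e\in I(i)}$, if there is one.
\end{quote}
If no inequality is returned, assert that $w\in C_q$.

Suppose that $w\notin C_q$.
By (\ref{eqn:test}), we can fix $Z^*$ with $f(Z^*)\leq-1$ and $\|Z^*\|\leq\Gamma$.
Consider a round with $f(X)\geq0$.
From $E(X,Y)\leq0$ and (\ref{eqn:E}) we get $\|X\|<1/\Gamma$. Then (\ref{eqn:local}) gives
\[
\sum_ih_i(Z_i^*)\leq f(Z^*)+\langle X,Z^*\rangle<0.
\]
By Lemma~\ref{lem:majority}, for some $i$ the line of $Z_i^*$ enters $A_i$ in this round.
This can happen at most $n$ times, so an inequality is returned.
\end{proof}

\subsection{Bounded treewidth}\label{subsec:treewidth}

The above proof uses that taking sums creates no new lines.
In dimension three, sums create new subspaces by spans and intersections.
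We therefore learn the flags of the certificate in Theorem~\ref{thm:separation}
instead of those of a violating point.

\begin{Thm}\label{thm:treewidth}
For fixed $k$, the feasibility problem for $k$-local systems of treewidth at most $k$
is solvable in randomized time $N^{O(\log N)}$.
A point of $P\cap C_\QQ$ is found if one exists.
\end{Thm}

In polynomial time, one can compute a rooted binary tree decomposition
of depth $O(\log N)$ with bags of bounded size~\cite{BH}.
Let $I$ be its set of nodes and $S_b$ the bag at $b$.
Assign each $e$ to a node $b(e)$ whose bag contains $S_e$.
Each $I(i)$ is a nonempty subtree.

Let $A=(A_i)$ be a tuple of sets of nonzero subspaces of $\FF_q^{n_i}$, and let $|A|:=\sum_i|A_i|$.
An {\em $A$-flat} is a linear subspace of $\bigwedge^aV_i$
spanned by Pl\"ucker vectors of $a$-dimensional members of $A_i$.
Since $\dim\bigwedge^aV_i\leq2^k$, the number of $A$-flats is polynomial in $N+|A|$.
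Two ordered bases of $V_i$, with flags $(U_a)$ and $(U'_a)$, are {\em $A$-equivalent}
if $[U_a]$ and $[U'_a]$ lie in the same $A$-flats for every $a$.

\begin{Def}
A {\em configuration} at $b$ is a frame of $(V_i)_{i\in S_b}$ over $\FF_q$
together with sorted weights $(\lambda_i)_{i\in S_b}$.
An {\em $A$-pseudo-solution} $\nu$ consists of a finite family $\nu_b$ of configurations at each node $b$,
subject to the following condition.
For each $i$ and each $A$-equivalence class of bases of $V_i$,
the sum of $\lambda_i$ over the members of $\nu_b$ whose $i$-th basis is in this class
is the same for all $b\in I(i)$.
The {\em cost vector} $u(\nu)\in\RR^m$ is given by $u(\nu)_e:=\sum_{Z\in\nu_{b(e)}}\varphi_e(Z)$.
\end{Def}

For a linear subspace $\Lambda$ of $\bigwedge^aV_i$, let $\Lambda(A)$ be the $A$-flat spanned by
those $[U]$, $U\in A_i$, that lie in $\Lambda$.
The next lemma says that a pseudo-solution can cut off a point of $C_q$
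only by revealing something about its certificate.

\begin{Lem}\label{lem:progress}
For each $w^*\in C_q$, there is a family ${\cal L}$ of $\poly(N)$ linear subspaces
of the spaces $\bigwedge^aV_i$ with the following property.
For every $A$ and every $A$-pseudo-solution $\nu$ with $w^*\cdot u(\nu)<0$,
some member $U$ of a flag occurring in $\nu$ satisfies
$[U]\in\Lambda\setminus\Lambda(A)$ for some $\Lambda\in{\cal L}$.
\end{Lem}
\begin{proof}
Take ${\cal W}_i$ and $\psi_{b,i}$ from Theorem~\ref{thm:separation} for $w^*$.
Let ${\cal L}$ consist of the subspaces
\[
\Lambda=\textstyle\bigwedge^jW\wedge\bigwedge^{a-j}V_i\qquad(W\in{\cal W}_i,\ 1\leq j\leq a\leq n_i).
\]
For $\dim U=a$, a basis adapted to both $U$ and $W$ shows that
$[U]\in\Lambda$ if and only if $\dim (U\cap W)\geq j$.

Suppose that $\nu$ contains no $U$ as in the statement.
Then, among the flags occurring in $\nu$, the numbers $\dim (U_a\cap W)$ for $W\in{\cal W}_i$
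depend only on the $A$-equivalence class.
By (\ref{eqn:tau}), on the configurations of $\nu$ the function $\tau_W$ is linear in $\lambda_i$,
with coefficients depending only on that class.
Hence $\sum_{Z\in\nu_b}\tau_W(Z_i)$ is independent of $b\in I(i)$.
Choose any $b_i\in I(i)$. By (\ref{eqn:local}) and (\ref{eqn:node}),
\[
w^*\cdot u(\nu)\geq\sum_i\sum_{b\in I(i)}\sum_{Z\in\nu_b}\psi_{b,i}(Z_i)
=\sum_i\sum_{Z\in\nu_{b_i}}\sum_{b\in I(i)}\psi_{b,i}(Z_i)\geq0.\qedhere
\]
\end{proof}

We cannot tell which subspace of $\nu$ is the informative one, so we add all of them to $A$.
To repeat this step, we need pseudo-solutions whose size does not grow with $A$.

\begin{Lem}\label{lem:sparse}
There are a polynomial $\pi$ and a randomized algorithm that, given $A$ and a rational $w\geq0$,
does one of the following:
\begin{itemize}
\item[(1)] It correctly asserts that $w\in C_q$.
\item[(2)] It returns an $A$-pseudo-solution $\nu$ with at most $\pi(N)$ configurations,
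and a rational vector $u\geq u(\nu)$ of bit length at most $\pi(N)$, such that $w\cdot u<0$.
\end{itemize}
The polynomial $\pi$ does not depend on $A$ or $w$.
The running time is $(N+|A|)^{O(\log N)}$ times a polynomial in $\log q$ and the length of $w$.
\end{Lem}
\begin{proof}
At each node $b$, classify the frames by the $A$-equivalence classes of their bases
and by the supports of the $v_e$ with $b(e)=b$.
Membership in a flat is given by linear equations in Pl\"ucker coordinates.
So Lemma~\ref{lem:pattern}(2) yields a set $R_b$ of $\poly(N+|A|)$ frames that meets every class.

A {\em chain} $\sigma$ is a downward path from the root, with a frame from $R_b$ chosen at each of its nodes $b$,
such that consecutive frames are $A$-equivalent on their common spaces.
There are $(N+|A|)^{O(\log N)}$ chains.
For a chain $\sigma$ ending at $b$, introduce sorted weights $(\lambda_i^\sigma)_{i\in S_b}$ as variables.
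With the last frame of $\sigma$, they form a configuration $Z^\sigma$ of cost $f_b(Z^\sigma)$.
For each child $c$ of $b$, impose
\begin{equation}\label{eqn:chain}
\lambda_i^\sigma=\sum_{\sigma'}\lambda_i^{\sigma'}\qquad(i\in S_b\cap S_c),
\end{equation}
where $\sigma'$ runs over the extensions of $\sigma$ to $c$.
Summing (\ref{eqn:chain}) over the chains whose $i$-th basis is in a given class
shows that every solution is an $A$-pseudo-solution.
Decide by linear programming whether some solution has negative total cost.

Any $X\in{\cal B}_{\FF_q}$ gives a solution of cost $f(X)$.
Indeed, fix a sorted splitting frame of $X$, and choose at each node a frame of $R_b$ in the same class.
Give the weights of $X$ to the chains formed by these frames, and zero to all other chains.
Hence, if no solution has negative cost, we are in case (1).

Otherwise, take a solution of negative cost.
Let $y^\sigma$ be the total cost of $\sigma$ and all its extensions.
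Multiplying all their weights by $\alpha\geq0$ multiplies $y^\sigma$ by $\alpha$
and preserves the equations among them.
At the root, keep one chain with $y^\sigma<0$, and discard the others with their extensions.
Now proceed downward.
For a kept chain $\sigma$ ending at $b$ and a child $c$ of $b$, consider
\[
\sum_{\sigma'}\big((\lambda_i^{\sigma'})_{i\in S_b\cap S_c},\ y^{\sigma'}\big).
\]
This is a sum of vectors in a space of dimension at most a constant $D$.
By Carath\'eodory's theorem for cones, we can keep at most $D$ of the $\sigma'$
and rescale them, together with their extensions, so that the sum is unchanged.
This preserves (\ref{eqn:chain}) and the total cost.
In the end, at most $D^{O(\log N)}=\poly(N)$ chains remain at each node.

Finally, solve the program again on the kept chains only.
Use variables $z_{\sigma,e}\geq\varphi_e(Z^\sigma)$ for $\sigma$ ending at $b(e)$,
restrict all variables to $[-1,1]$, and minimize $\sum w_ez_{\sigma,e}$.
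By homogeneity, the minimum is negative.
The constraints have bounded integer coefficients in $\poly(N)$ variables,
so an optimal vertex has $\poly(N)$ bits.
Return its configurations and the vector given by $u_e:=\sum_\sigma z_{\sigma,e}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:treewidth}]
By Lemma~\ref{lem:prime}, we may replace $C_\QQ$ by $C_q$.
Let $T=\poly(N)$ be an upper bound on $\sum_{\Lambda\in{\cal L}}\dim\Lambda$ in Lemma~\ref{lem:progress}.
Start with $A$ empty, and perform $T+1$ rounds.

In a round, keep $A$ fixed and run the ellipsoid algorithm of~\cite[Theorem 6.4.1]{GLS},
which decides nonemptiness of a polyhedron from a separation oracle
and a bound on the bit length of its inequalities.
Use a bound that covers both $\pi(N)$ and the inequalities of $P$.
If a query $w$ violates an inequality of $P\cap\RR^m_{\geq0}$, answer with this inequality.
Otherwise call Lemma~\ref{lem:sparse}.
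In case (1), output $w$ and stop.
In case (2), answer with the inequality $w'\cdot u\geq0$ in the unknown $w'$.
If we never stop, the round ends after $\poly(N)$ queries.
The inequalities given as answers then have no common solution,
since all answers are valid for the polyhedron that they define.
At the end of the round, add to $A$ all members of all flags in the pseudo-solutions obtained.
If all rounds end without output, report that $P\cap C_q$ is empty.

Suppose that $w^*\in P\cap C_q$, and take its family ${\cal L}$.
In a round without output, $w^*$ violates one of the answers.
So some pseudo-solution of this round has $w^*\cdot u(\nu)\leq w^*\cdot u<0$.
By Lemma~\ref{lem:progress}, the round increases $\sum_{\Lambda\in{\cal L}}\dim\Lambda(A)$.
This can happen at most $T$ times, which proves correctness.
Each round adds $\poly(N)$ subspaces, independently of the current $A$.
Hence $|A|=\poly(N)$ throughout, and the running time is $N^{O(\log N)}$.
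\end{proof}

\begin{Question}
For every fixed $k$, is the feasibility problem for all $k$-local systems
solvable in randomized polynomial time?
\end{Question}

\section{Exact optimization on entanglement polytopes}\label{sec:app}

\subsection{Tree tensor networks}

Let $0\neq v\in V_1\otimes\cdots\otimes V_d$, where $V_i=\CC^{n_i}$.
Let $\mu_i(v)$ be the partial trace of $vv^\dagger/\|v\|^2$ over all factors other than $V_i$.
The entanglement polytope $\Delta(v)$ is the closure of the set of tuples $p=(p^{(1)},\ldots,p^{(d)})$,
where $p^{(i)}$ is the nonincreasing spectrum of $\mu_i(g\cdot v)$ and $g\in\prod_iGL(V_i)$.
By a {\em spectrum}, we mean any tuple $p$ of nonincreasing probability vectors of these lengths.

We use the {\em shifting trick}~\cite{Brion,Ness} (see also~\cite{BFGOWW18}),
combined with the Hilbert--Mumford criterion, in the following form.
For a frame $\beta$ of $V_1^*,\ldots,V_d^*$,
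let $\omega_{i,a}$ be the wedge product of the first $a$ basis vectors of $V_i^*$.
Then $\Delta(v)$ is a rational polytope,
and a rational spectrum $p$ belongs to it if and only if, for some $\beta$,
\begin{equation}\label{eqn:shift}
\varphi_v+\sum_{i=1}^d\sum_{a=1}^{n_i}\big(p_a^{(i)}-p_{a+1}^{(i)}\big)\varphi_{\omega_{i,a}}\geq0
\quad\mbox{on }{\cal B}_\CC,
\end{equation}
where $p^{(i)}_{n_i+1}:=0$.

A {\em tree tensor network} is a rooted binary tree with leaves $1,\ldots,d$,
with a space $V_x$ at each node $x$,
and a linear map $A_x:V_x\to V_y\otimes V_z$ at each internal node $x$ with children $y,z$.
The space at the root $\rho$ is one-dimensional.
The network represents the image $v$ of $1\in V_\rho$ under the composition of all the maps.
Its {\em dimension} is $\max_x\dim V_x$, and it is {\em rational} if the $A_x$ are rational matrices.
Matrix product states correspond to caterpillar trees.

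\begin{Lem}\label{lem:network}
Let $v\neq0$ be given by a rational tree tensor network of dimension at most $k$.
For each rational frame $\beta$, one can construct in polynomial time
a $\max(k,3)$-local system of treewidth at most $2$, with spaces of dimension at most $k$,
and an injective affine map $p\mapsto w(p)$, such that
\[
\{\mbox{spectra }p\mid w(p)\in C_\QQ\}\subseteq\Delta(v).
\]
If $\beta$ has random integer entries of suitable polynomial length,
then equality holds with probability at least $9/10$.
\end{Lem}
\begin{proof}
We first make all $A_x$ injective.
Let $J_x$ be the composite map from $V_x$ to the tensor product of the leaves below $x$.
The Gram matrices $G_x:=J_x^\top J_x$ satisfy $G_x=A_x^\top(G_y\otimes G_z)A_x$,
so they have polynomial bit length and can be computed from the leaves upward.
Replace each $V_x$ by $V_x/\ker G_x=V_x/\ker J_x$.
The induced maps are injective and represent the same tensor.

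The local system has the spaces $V_x$.
Its tensors are the $A_x$, the vector $1\in V_\rho$, and the $\omega_{i,a}$.
The bags $\{x,y,z\}$ form a tree decomposition.
Let $w(p)$ have entry $1$ for the $A_x$ and for $1\in V_\rho$,
and entry $p_a^{(i)}-p_{a+1}^{(i)}$ for $\omega_{i,a}$.
For fixed filtrations at the leaves,
\[
\varphi_v(X_1,\ldots,X_d)=\min\Big(X_\rho(1)+\sum_x\varphi_{A_x}(X)\Big),
\]
where the minimum is over the filtrations at the internal nodes.
Indeed, applying $A_x$ to one factor raises the value of a tensor by at most $\varphi_{A_x}(X)$,
which gives $\leq$.
Equality holds for $X_x:=(X_y\otimes X_z)\circ A_x$, which is a filtration because $A_x$ is injective.
Therefore (\ref{eqn:shift}) is equivalent to $w(p)\in C_\QQ$.
Both sides of the claimed inclusion are rational polytopes, so the inclusion follows.

For the last assertion, allow $\beta$ to be complex.
For weights $\lambda$ and $u\in\RR^m$, let $T_{\lambda,u}$ be the set of $\beta$ for which
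some $X$ with weights $\lambda$ satisfies $\varphi_e(X)\leq u_e$ for all $e$.
It is Zariski closed in the set of frames, since flag varieties are projective.
Its defining condition says that, in some frame, the supports of the tensors lie in prescribed sets.
Hence there are at most $2^{\poly(N)}$ distinct sets $T_{\lambda,u}$,
and each is a projection of a variety defined by equations of bounded degree in $\poly(N)$ variables.
By the B\'ezout inequality~\cite{Heintz},
the union of the proper ones lies in a hypersurface of degree $2^{\poly(N)}$.
By the Schwartz--Zippel lemma, random integer matrices of suitable polynomial length
form a frame $\beta$ outside this hypersurface with probability at least $9/10$.
Any $T_{\lambda,u}$ that contains such a $\beta$ contains every frame.
So if (\ref{eqn:shift}) fails for $\beta$, it fails for every frame.
\end{proof}

\begin{Thm}\label{thm:entanglement}
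Fix $k$. Let $v\neq0$ be given by a rational tree tensor network of dimension at most $k$,
with an arbitrary number of leaves.
\begin{itemize}
\item[(1)] Deciding whether a given rational point belongs to $\Delta(v)$ is in {\rm NP $\cap$ co-AM}.
\item[(2)] Membership, separation, and linear optimization for $\Delta(v)$
can be solved exactly in randomized time $N^{O(\log N)}$.
\item[(3)] If $k=2$, they can be solved exactly in randomized polynomial time.
\end{itemize}
\end{Thm}
\begin{proof}
(1). Apply Theorem~\ref{thm:NP} to the system of Lemma~\ref{lem:network} with $P=\{w(p)\}$.
For membership, a frame $\beta$ is included in the certificate.
For non-membership, it is chosen at random by Arthur.

(2), (3). Choose $\beta$ at random.
By Lemma~\ref{lem:network} and (\ref{eqn:test}),
$\Delta(v)$ is defined by inequalities of polynomial bit length.
Theorem~\ref{thm:treewidth}, or Theorem~\ref{thm:rankone} when $k=2$,
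finds a point of $\Delta(v)$ in any given rational polyhedron that meets it.
This decides membership.
It also finds a point violating a given linear inequality, if there is one,
since a violation at a vertex is at least $2^{-\poly(N)}$.
For polyhedra with inequalities of polynomial bit length,
this violation problem is polynomially equivalent to
separation and to linear optimization~\cite[Theorem 6.4.9]{GLS}.
\end{proof}

\subsection{$G$-stable rank and quantum functional}

For a positive vector $\alpha$ and a probability vector $\theta$,
the $G$-stable rank~\cite{Derksen} and the logarithmic quantum functional~\cite{CVZ} are given by
\[
\frac1{{\rm rk}^G_\alpha(v)}=\min_{p\in\Delta(v)}\max_{i\in[d]}\frac{p_1^{(i)}}{\alpha_i},
\qquad
E_\theta(v)=\max_{p\in\Delta(v)}\sum_{i=1}^d\theta_iH(p^{(i)}),
\]
where $H$ is the Shannon entropy; see~\cite[Section 4]{Hirai}.

\begin{Cor}
Let $v$ be as in Theorem~\ref{thm:entanglement}, and let $\alpha,\theta$ be rational.
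In randomized time $N^{O(\log N)}$, one can compute ${\rm rk}^G_\alpha(v)$ exactly
and $E_\theta(v)$ within an additive error $\epsilon$, where $N$ includes $\log(1/\epsilon)$.
If $k=2$, the time is polynomial.
\end{Cor}
\begin{proof}
With one additional variable, the first problem is a linear program
for which Theorem~\ref{thm:entanglement} provides a separation oracle.
For the second, replace $x\log_2x$ on $(-\infty,\eta]$ by its tangent at $\eta$.
This changes the objective on $\Delta(v)$ by $O(k\eta)$ and makes it finite and concave on the whole space.
Take $\eta$ to be a small multiple of $\epsilon$,
and apply the ellipsoid method for convex functions in the affine hull of $\Delta(v)$~\cite[Chapters 4 and 6]{GLS}.
\end{proof}

\subsection{Null cones}

Let $G=\prod_{i=1}^nGL(V_i)$ with $\dim V_i\leq k$.
Consider a representation $\bigoplus_e{\cal V}_e\otimes\chi_e$,
where ${\cal V}_e$ is a tensor product of at most $k$ spaces $V_i$, $V_i^*$,
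and $\chi_e(g)=\prod_i(\det g_i)^{c_{ei}}$ with integers $c_{ei}$ given in binary.
Its {\em null cone} is the set of vectors whose orbit closure contains $0$.
For $k=1$, these are all the representations of tori, and the null cone problem is linear programming.

\begin{Cor}
For fixed $k$, deciding whether a rational vector lies outside the null cone of such a representation
is in {\rm NP $\cap$ co-AM}.
If $\dim V_i\leq2$ for all $i$, it is in {\rm BPP}.
\end{Cor}
\begin{proof}
Let $v_1,\ldots,v_m$ be the nonzero components of the vector, and put
$h_e(X):=\varphi_e(X)+\sum_ic_{ei}\tr X_i$.
By the Hilbert--Mumford criterion, the vector is outside the null cone if and only if the set
\[
\{u\in\RR^m\mid\mbox{some $X\in{\cal B}_\CC$ satisfies $h_e(X)\leq u_e$ for all $e$}\}
\]
misses the open negative orthant.
This set is a convex cone, because any two points of the building share an apartment.
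So the condition holds if and only if $\sum_ew_eh_e\geq0$ for some probability vector $w$.
Add the tensors $[V_i]$ and $[V_i^*]$ to the system, with weights $w_i^+$ and $w_i^-$.
The condition is then the feasibility problem for the polyhedron defined by
\[
\sum_{e=1}^mw_e=1,\qquad w_i^+-w_i^-=\sum_{e=1}^mc_{ei}w_e\quad(i\in[n]).
\]
Apply Theorems~\ref{thm:NP} and~\ref{thm:rankone}.
\end{proof}

\end{document}
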